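\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\Fre}{D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tube}{\mathcal{T}}
\newcommand{\class}{\mathcal{H}}
\newcommand{\domain}{\mathcal{D}}
\newcommand{\data}{\eta^\delta}
\newcommand{\post}{\pi^\delta_\alpha}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Summation of local sensitivity analysis]{Local sensitivity analysis for log-normal Bayesian inversion: divergence, summability, and optimal rates}
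\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the asymptotic expansions of local sensitivity analysis determine the posterior moments of Bayesian inverse problems with infinite dimensional Gaussian priors exactly, for every prior amplitude and every noise level. The likelihood only needs to be controlled on a complex tube that shrinks at infinity, and we find the sharp threshold for the rate of shrinking. Explicit weights turn the expansions into convergent approximations with a minimax rate. The results apply to Darcy flow with log-normal permeability and point measurements, where we also prove that the unweighted expansions typically diverge for every amplitude.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Consider a parameter $x_0+\alpha\xi$ in a Banach space $X$, where $x_0$ is a reference point, $\xi$ is a centered Gaussian random variable, and $\alpha>0$ is the amplitude of the prior. Suppose that a map $Q\colon X\to\R^K$ is measured under Gaussian noise with covariance $\Sigma$, with outcome $\data$. The posterior mean of a prediction function $R$ is then
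\begin{equation}\label{eq:post}
\mean_{\post}[R]=\frac{\mean[(R\Theta)(x_0+\alpha\xi)]}{\mean[\Theta(x_0+\alpha\xi)]},
\qquad
\Theta(x)=\exp\big(-\tfrac12\|\data-Q(x)\|_\Sigma^2\big),
\end{equation}
cf.\ \cite{Stu}. Higher moments are obtained from tensor powers of $R$.

D\"olz and Ebert \cite{DE} proposed to approximate \eqref{eq:post} by an expansion in $\alpha$. This requires no sampling, only derivatives of $Q$ and $R$ at the single point $x_0$ and moments of the prior. They carry out the expansion to second order, and they point to the possibility of gaining accuracy from further derivatives as an advantage over the Laplace approximation. Further derivatives do raise the order as $\alpha\to0$. In an application, however, $\alpha$ is fixed. We ask whether the terms of the expansion determine \eqref{eq:post} for a given $\alpha$, and how much can be learned from the first $n$ of them.

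\subsection{Perturbation methods for log-normal coefficients}
The question already arises in the forward problem for Darcy flow with log-normal permeability. Bonizzoni and Nobile \cite{BN} give remainder bounds which predict that the Taylor series diverges, and they deduce an optimal truncation order and a limit on the attainable accuracy. Extrapolations of low order expansions to large variances have been proposed for effective permeabilities \cite{GS} and assessed by comparison with simulations.

Holomorphic dependence on the parameter is a standard tool for proving sparsity, both for bounded priors \cite{SS} and for Gaussian priors \cite{DNSZ}. The log-normal solution map is holomorphic on a tube of fixed width around $X$ and grows exponentially there. For the likelihood this yields only a doubly exponential bound on the same tube, which cannot be integrated against the prior. We are therefore led to tubes whose width decreases at infinity.

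\subsection{Summation of divergent expansions}
As a function of $t=\alpha^2$, a Gaussian mean solves a heat equation. Borel summability of the formal solution was characterized by Lutz, Miyake, and Sch\"afke \cite{LMS} in one space dimension and by Michalik \cite{Mic} in finitely many. For particular Wiener integrals, such as heat kernels with a potential, see \cite{Har}.

The finite dimensional estimates do not pass to the limit. A Gaussian kernel with complex variance $t$ on $\R^M$ has total variation $(|t|/\Re t)^{M/2}$, and in infinite dimensions the heat semigroup on bounded uniformly continuous functions is not even norm continuous \cite{MRS}. To the best of our knowledge, summability has not been established for the log-normal Darcy problem, forward or inverse.

\subsection{Contributions}
We assume that $\Theta$ and $R\Theta$ extend holomorphically, with subgaussian growth, to a tube $\|\Im w\|<r(1+\|\Re w\|)^{-\kappa}$. Our results are the following.
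\begin{enumerate}
\item The expansions of numerator and denominator in \eqref{eq:post} are Borel summable to their exact values for all $\alpha>0$ (Theorem~\ref{th:posterior}). If $\kappa=0$, this holds for every Gaussian prior on a separable Banach space. If $\kappa>0$, it holds whenever the prior has a series representation with truncation rate $\beta>\kappa/2$. It fails in general if $\beta<\kappa/2$ (Theorem~\ref{th:sharp}).
\item Explicit weights for the terms up to order $2n$ give the error $\exp(-c\alpha^{-2}(\log n)^{2/(1+\kappa)})$. Up to the value of $c$, no method using the same derivatives does better on this class. For $\kappa=0$ we also determine the optimal $c$ (Theorems~\ref{th:weights} and~\ref{th:minimax}).
\item Log-normal Darcy flow satisfies the assumptions (Theorem~\ref{th:darcy}). This covers every continuous Gaussian field for the forward problem and for reciprocal measurements. For point measurements in $d$ dimensions it covers fields of smoothness larger than $d/2$, which includes the Darcy model of \cite{DE}.
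\item Summation cannot be avoided. If a random constant of variance $\lambda$ is added to any of these fields, then for almost every $\lambda$ the expansion of the posterior mean diverges for all $\alpha>0$ (Theorem~\ref{th:divergence}).
\end{enumerate}
The main step is Theorem~\ref{th:reduction}. It replaces a function on $X$ by a holomorphic function of \emph{one} variable which has the same expansion and the same Gaussian means.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting. Summability and its threshold are proved in Section~\ref{sec:sum}, and Section~\ref{sec:finite} treats finitely many derivatives. Section~\ref{sec:darcy} is devoted to Darcy flow, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian priors}
Let $X$ be a separable real Banach space with norm $\|\cdot\|$. We shift coordinates so that $x_0=0$. Every centered Gaussian random variable $\xi\neq0$ in $X$ has a representation
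\begin{equation}\label{eq:series}
\xi=\sum_{j\geq1}\varphi_jz_j,\qquad\varphi_j\in X,
\end{equation}
which converges almost surely and in all $L^p$, $p<\infty$. Here and below, $z_0,z_1,\ldots$ are independent standard normal variables. We set
\[
\sigma^2=\sup\big\{\mean[\ell(\xi)^2]\colon \ell\in X^*,\ \|\ell\|\leq1\big\}
\]
and use the following standard facts, see \cite{Bog}.
\begin{enumerate}[(G1)]
\item There holds $\mean[\exp(c\|\xi\|^2)]<\infty$ for $c<1/(2\sigma^2)$. Hence, for each $\sigma_1>\sigma$, we have $\mean[\|\xi\|^{2k}]\leq C\sigma_1^{2k}(2k-1)!!$ for all $k$.
\item There holds $\|\sum_j\varphi_jy_j\|\leq\sigma|y|$ for $y\in\ell^2$. Deleting terms from a series of the form \eqref{eq:series} does not increase the mean of a convex increasing function of its norm.
\item If $z$ is a standard normal vector and $\Prob(z\in A)\geq\frac12$, then $\Prob(\dist(z,A)>s)\leq\Prob(z_0>s)$ for $s\geq0$.
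\end{enumerate}
We say that $\xi$ has \emph{truncation rate} $\beta$ if \eqref{eq:series} can be chosen such that
\[
\mean\Big[\Big\|\sum_{j>N}\varphi_jz_j\Big\|\Big]\leq CN^{-\beta},\qquad N\geq1.
\]
An exponent $\kappa\geq0$ is \emph{admissible} if $\kappa=0$ or if $\xi$ has a truncation rate $\beta>\kappa/2$.

\subsection{Holomorphic functions on tubes}
For $r>0$ and $\kappa\geq0$ let
\[
\tube_X(r,\kappa)=\big\{x+iy\colon x,y\in X,\ \|y\|<r(1+\|x\|)^{-\kappa}\big\}.
\]
For a holomorphic function $F$ on this tube, with values in a complex Hilbert space, we write
\[
\|F\|_\varepsilon=\sup_{x+iy\in\tube_X(r,\kappa)}e^{-\varepsilon\|x\|^2}|F(x+iy)|.
\]
The class $\class_X(r,\kappa)$ consists of those $F$ with $\|F\|_\varepsilon<\infty$ for every $\varepsilon>0$. It is closed under tensor products.

We write $\langle\cdot,\cdot\rangle_\Sigma=\langle\Sigma^{-1}\cdot,\cdot\rangle$ with $\Sigma$ positive definite, and we continue the likelihood by extending this form bilinearly. The following criterion will be used for Darcy flow.

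\begin{lemma}\label{lem:likelihood}
Let $Q$ be holomorphic on $\tube_X(r,\kappa)$. Assume that the real and the imaginary part of $Q(x+iy)-Q(x)$ have $\|\cdot\|_\Sigma$-norm at most $\frac14\|Q(x)\|_\Sigma+C$ there. Then $\Theta$ is bounded on the tube, for all data $\data$.
\end{lemma}
\begin{proof}
With $q=\|Q(x)\|_\Sigma$ we have
\begin{align*}
2\log|\Theta(x+iy)|&=\|\Im Q(x+iy)\|_\Sigma^2-\|\data-\Re Q(x+iy)\|_\Sigma^2\\
&\leq\big(\tfrac14q+C\big)^2-\big(\tfrac34q-C-\|\data\|_\Sigma\big)_+^2,
\end{align*}
which is bounded from above for $q\geq0$.
\end{proof}

\subsection{Sensitivity series and Borel summation}
Taking the mean of the Taylor series of $F(\alpha\xi)$ term by term gives the formal \emph{sensitivity series}
\begin{equation}\label{eq:coeff}
\sum_{k\geq0}a_k[F]\,t^k,\qquad a_k[F]=\frac{\mean\big[\Fre_0^{2k}F[\xi]\big]}{(2k)!},\qquad t=\alpha^2.
\end{equation}
Here $\Fre_w^jF[h]$ is the $j$-th Fr\'echet derivative at $w$, evaluated at $(h,\ldots,h)$. The \emph{normalized series} $\sum_km_kt^k$ is the formal quotient of the series of $R\Theta$ and $\Theta$. Its first coefficients
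\[
m_0=R(0),\qquad m_1=\tfrac12\mean\big[\Fre_0^2R[\xi]\big]+\mean\big[\Fre_0R[\xi]\,\langle\data-Q(0),\Fre_0Q[\xi]\rangle_\Sigma\big]
\]
form the approximation of \cite{DE} for centered priors.

The \emph{Borel transform} of $\sum_ka_kt^k$ is $B(s)=\sum_ka_ks^k/k!$. The series is \emph{Borel summable} at $t>0$ if $B$ converges near $0$, extends holomorphically to a neighborhood of $[0,\infty)$, and
\[
\int_0^\infty e^{-s}B(ts)\dd s
\]
converges absolutely. This integral is then its Borel sum.

\section{Summability for Bayesian inverse problems}\label{sec:sum}

\subsection{Complex variances}
We first truncate \eqref{eq:series} after $M$ terms and prove estimates that are uniform in $M$. Let $J\zeta=\sum_{j\leq M}\varphi_j\zeta_j$ for $\zeta\in\C^M$, and let $z=(z_1,\ldots,z_M)$. On $\R^M$ we use the seminorm $\|\zeta\|_J=\|J\zeta\|$ and the Euclidean distance
\[
d_\delta(y)=\dist\big(y,\{\zeta\in\R^M\colon\|\zeta\|_J\leq\delta\}\big).
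\]
The next lemma gives integrability at exactly the critical exponent $\frac12$. Its proof follows Talagrand's approach to sharp Gaussian tails \cite{Tal}.

\begin{lemma}\label{lem:gauss}
If $\mean[\|\sum_{j>N}\varphi_jz_j\|]\leq\delta/4$, then for all $M$ there holds
\[
\mean\big[e^{d_\delta(z)^2/2}\big]\leq1+e^{\nu^2/2}\big(\sqrt{N+1}/\nu\big)^{N+1},\qquad\nu=\frac{\delta}{2\sigma}.
\]
\end{lemma}
\begin{proof}
Split $z=(z',z'')$ after $N$ coordinates, with $z''$ empty if $M\leq N$. By (G2) and Markov's inequality, $A=\{y''\colon\|(0,y'')\|_J\leq\delta/2\}$ has probability at least $\frac12$. Moreover,
\[
d_{\delta/2}(z)^2\leq|z'|^2+\dist(z'',A)^2.
\]
By (G3) and independence, $d_{\delta/2}(z)$ is stochastically dominated by the length of a standard normal vector in $\R^m$, $m=N+1$. From (G2) we also get $d_\delta\leq(d_{\delta/2}-\nu)_+$. Therefore
\[
\mean\big[e^{d_\delta(z)^2/2}\big]\leq1+(2\pi)^{-m/2}\int_{\R^m}e^{\nu^2/2-\nu|\zeta|}\dd\zeta.
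\]
The assertion follows from $|\zeta|\geq m^{-1/2}\sum_j|\zeta_j|$.
\end{proof}

For $f=F\circ J$, the function $t\mapsto\mean[f(\sqrt t z)]$ is continued to complex $t$ by
\[
U_M[F](t)=(2\pi t)^{-M/2}\int_{\R^M}f(\zeta)e^{-|\zeta|^2/(2t)}\dd\zeta.
\]

\begin{lemma}\label{lem:key}
Let $\kappa$ be admissible, $r>0$, and $\varepsilon_0=1/(64\sigma^2)$. There is a constant $C$, independent of $M$, such that every holomorphic $F$ on $\tube_X(r,\kappa)$ with $\|F\|_{\varepsilon_0}<\infty$ satisfies
\[
|U_M[F](t)|\leq C\|F\|_{\varepsilon_0},\qquad\Re(1/t)\geq1.
\]
\end{lemma}
\begin{proof}
Let $\|F\|_{\varepsilon_0}=1$, so that $|f(\zeta)|\leq e^{|\zeta|^2/64}$ on $\R^M$.

\emph{Step 1: smoothing.} Define the entire function
\[
Pf(w)=(2\pi)^{-M/2}\int_{\R^M}f(\zeta)e^{-(\zeta-w)\cdot(\zeta-w)/2}\dd\zeta,\qquad w\in\C^M,
\]
and write $t-1=(p+iq)^2$ with real $p,q$. Since $|t|^2\leq\Re t$, we have $|1-t|\leq1-\frac12\Re t$. Thus $p^2=\frac12(|1-t|+\Re t-1)\leq\frac14\Re t$. Together with $q^2=p^2+1-\Re t$ this gives
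\begin{equation}\label{eq:pq}
3p^2+q^2\leq1,\qquad q^2<1.
\end{equation}
We claim that
\begin{equation}\label{eq:semigroup}
U_M[F](t)=\mean[Pf(pz+iqz)].
\end{equation}
Indeed, the integrand of the double integral on the right is bounded by a multiple of
\[
\exp\big(\tfrac1{64}|\zeta|^2-\tfrac12|\zeta-pz|^2-\tfrac12(1-q^2)|z|^2\big),
\]
which is integrable by \eqref{eq:pq}. Integrating first over $z$ yields \eqref{eq:semigroup}.

\emph{Step 2: a contour that follows the tube.} Fix $w=x+iy\in\C^M$. For $j\geq1$ let $\delta_j=\frac r2(1+2^j)^{-\kappa}$, and let $y_j$ be the point of $\{\|\cdot\|_J\leq\delta_j\}$ closest to $y$. Set $V(\zeta)=y_1$ if $\|\zeta\|_J\leq1$, and
\[
V(\zeta)=y_j+\big(2^{1-j}\|\zeta\|_J-1\big)(y_{j+1}-y_j)\qquad\text{if }2^{j-1}\leq\|\zeta\|_J\leq2^j.
\]
The map $V$ is bounded and Lipschitz. Let $A_1=\{\|\zeta\|_J\leq2\}$ and $A_j=\{2^{j-1}<\|\zeta\|_J\leq2^j\}$ for $j\geq2$. Almost everywhere on $A_j$ there holds
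\begin{equation}\label{eq:V}
\|V\|_J\leq\delta_j,\qquad|V-y|\leq d_{\delta_{j+1}}(y),\qquad|\det(I+i\nabla V)|\leq1+r.
\end{equation}
The first two bounds follow from convexity. For the third, note that $\nabla V$ has rank at most one. Where it is nonzero, the determinant equals $1+i2^{1-j}\nabla\|\zeta\|_J\cdot(y_{j+1}-y_j)$, and the scalar product is at most $\|y_{j+1}-y_j\|_J\leq r$ in modulus.

By the first bound, $J(\zeta+isV(\zeta))$ lies in the tube for all $s\in[0,1]$. Holomorphic $M$-forms on $\C^M$ are closed, so Stokes' theorem allows us to move the contour in $Pf(w)$ to $\zeta+iV(\zeta)$. There is no contribution from infinity, because $V$ is bounded and Lipschitz and the integrand has Gaussian decay. By \eqref{eq:V},
\[
|Pf(w)|\leq(1+r)\sum_{j\geq1}e^{d_{\delta_{j+1}}(y)^2/2}\,(2\pi)^{-M/2}\int_{A_j}e^{\varepsilon_0\|\zeta\|_J^2-|\zeta-x|^2/2}\dd\zeta.
\]
On $A_j$ we have $4^j\leq4+4\|\zeta\|_J^2$, hence $\|\zeta\|_J^2\leq4-4^j+10\|x\|_J^2+10\|\zeta-x\|_J^2$. With (G1) and (G2) we obtain
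\begin{equation}\label{eq:Pf}
|Pf(x+iy)|\leq C\sum_{j\geq1}\exp\Big(-\varepsilon_04^j+10\varepsilon_0\|x\|_J^2+\tfrac12d_{\delta_{j+1}}(y)^2\Big).
\end{equation}

\emph{Step 3: summation.} Take $x=pz$ and $y=qz$. For $\delta\leq r$ we have $\|z\|_J\leq r+\sigma d_\delta(z)$ and $d_\delta(qz)\leq|q|d_\delta(z)$. By \eqref{eq:pq},
\[
10\varepsilon_0\|pz\|_J^2+\tfrac12d_\delta(qz)^2\leq C+\big(\tfrac{20}{64}p^2+\tfrac12q^2\big)d_\delta(z)^2\leq C+\tfrac12d_\delta(z)^2.
\]
Thus \eqref{eq:semigroup} and \eqref{eq:Pf} give
\[
|U_M[F](t)|\leq C\sum_{j\geq1}e^{-\varepsilon_04^j}\mean\big[e^{d_{\delta_{j+1}}(z)^2/2}\big].
\]
If $\kappa=0$, Lemma~\ref{lem:gauss} bounds the means uniformly in $j$ and $M$. If $\kappa>0$, it applies with $N\leq C2^{j\kappa/\beta}$ and bounds them by $\exp(Cj2^{j\kappa/\beta})$. The sum converges because $\kappa/\beta<2$.
\end{proof}

\subsection{Reduction to one variable}
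We now pass from the heat equation to the wave equation by the classical transmutation formula, cf.\ \cite{CGT}.

\begin{theorem}\label{th:reduction}
Let $\kappa$ be admissible and $r>0$. There is $L=L(r,\kappa,\sigma)>0$ with the following property. For every $F\in\class_X(r,\kappa)$ the series
\begin{equation}\label{eq:W}
W(\tau)=\sum_{k\geq0}\frac{a_k[F]}{(2k-1)!!}\,\tau^{2k}
\end{equation}
converges near $0$, extends to a function $W\in\class_\R(L,\kappa)$, and satisfies
\begin{equation}\label{eq:reduction}
\mean[F(\alpha\xi)]=\mean[W(\alpha z_0)]\qquad\text{for all }\alpha>0.
\end{equation}
For each $\varepsilon>0$ there are $\varepsilon',C>0$, independent of $F$, with $\|W\|_\varepsilon\leq C\|F\|_{\varepsilon'}$. If $\kappa=0$, then every $L<r/\sigma$ is allowed.
\end{theorem}
\begin{proof}
Fix $c_0\in(0,1]$ and normalize $\|F\|_{\varepsilon_0c_0/4}=1$. Constants $C$ may depend on $c_0$, but not on $F$, $M$, $k$, or $\tau$.

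\emph{Step 1: Cauchy estimates.} Fix $\sigma_1>\sigma$ and $\lambda>0$ with $r'=r(1+\lambda)^{-\kappa}-\lambda>0$. Let $w=x+iy\in\tube_X(r',\kappa)$ and let $h\in X$ be a unit vector. Then $w+sh\in\tube_X(r,\kappa)$ for all complex $s$ with $|s|\leq\lambda(1+\|x\|)^{-\kappa}$. Consider
\[
F_k(w)=\Big(\sum_{j\leq M}\partial_{\varphi_j}^2\Big)^kF(w)=\frac{\mean\big[\Fre_w^{2k}F[Jz]\big]}{(2k-1)!!},
\]
so that $F_k\circ J=\Delta^kf$. Cauchy's estimate and (G1) show that $F_k\in\class_X(r',\kappa)$ and
\begin{equation}\label{eq:Fk}
|F_k(w)|\leq C(2k)!\,(\sigma_1/\lambda)^{2k}(1+\|x\|)^{2\kappa k}e^{\varepsilon_0c_0\|x\|^2}.
\end{equation}

\emph{Step 2: rescaling.} For $c\geq c_0$ the map $w\mapsto w/\sqrt c$ sends $\tube_X(r'c_0^{(1+\kappa)/2},\kappa)$ into $\tube_X(r',\kappa)$. Lemma~\ref{lem:key} for $F_k(\cdot/\sqrt c)$ yields, uniformly in $c$,
\[
\sup_{\Re(1/t)\geq c}|U_M[F_k](t)|\leq C\sup_{w\in\tube_X(r',\kappa)}e^{-\varepsilon_0c\|x\|^2}|F_k(w)|.
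\]
Given $\tau\in\R$, we choose
\begin{equation}\label{eq:c}
c=c_0+\frac{\kappa k}{1+\tau^2}.
\end{equation}
For $s\geq0$ we have $(1+s)^2e^{-\varepsilon_0s^2/(1+\tau^2)}\leq C_1(1+\tau^2)$ with $C_1=2+2/\varepsilon_0$. Hence \eqref{eq:Fk} gives
\begin{equation}\label{eq:UFk}
\sup_{\Re(1/t)\geq c}|U_M[F_k](t)|\leq C(2k)!\,(\sigma_1/\lambda)^{2k}\big(C_1(1+\tau^2)\big)^{\kappa k}.
\end{equation}

\emph{Step 3: the wave equation.} Let $v$ solve $\partial_\tau^2v=\Delta v$ on $\R\times\R^M$ with $v(0,\cdot)=f$ and $\partial_\tau v(0,\cdot)=0$. Set $W_M[F](\tau)=v(\tau,0)$. This function is smooth and even, and $\partial_\tau^{2k}W_M[F]=W_M[F_k]$.

By the solution formula in terms of spherical means, $W_M[F](\tau)$ is bounded by a polynomial in $|\tau|$ times the $C^M$-norm of $f$ on $\{|\zeta|\leq|\tau|\}$. For fixed $M$ it is therefore $\mathcal O(e^{\varepsilon\tau^2})$ for every $\varepsilon>0$. Moreover,
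\begin{equation}\label{eq:transmutation}
U_M[F](t)=(2\pi t)^{-1/2}\int_\R W_M[F](\tau)e^{-\tau^2/(2t)}\dd\tau,\qquad\Re t>0.
\end{equation}
For smooth, compactly supported data and $t>0$ this follows by Fourier transformation from $e^{-t|\omega|^2/2}=\mean[\cos(\sqrt t z_0|\omega|)]$. The general case follows by a cutoff, dominated convergence, and analytic continuation.

By \eqref{eq:transmutation}, the function $s\mapsto(W_M[F](\sqrt{2s})-F(0))/\sqrt s$, which is continuous and vanishes at $0$, has the Laplace transform
\[
\sqrt{\pi/p}\,\big(U_M[F](1/p)-F(0)\big)=\frac{\sqrt\pi}{2}\,p^{-3/2}\int_0^1U_M[F_1](u/p)\dd u.
\]
Here we used $\partial_tU_M[F]=\frac12U_M[F_1]$. Laplace inversion along $\Re p=c$ converges absolutely and gives
\[
|W_M[F](\tau)|\leq|F(0)|+C|\tau|c^{-1/2}e^{c\tau^2/2}\sup_{\Re(1/t)\geq c}|U_M[F_1](t)|.
\]
We apply this to $F_{k-1}$, with $c$ from \eqref{eq:c}. Since $e^{c\tau^2/2}\leq e^{c_0\tau^2/2}2^{\kappa k}$, the bounds \eqref{eq:Fk} and \eqref{eq:UFk} yield
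\[
|\partial_\tau^{2k-2}W_M[F](\tau)|\leq Ce^{c_0\tau^2}(2k)!\,\rho(\tau)^{-2k},\qquad\rho(\tau)=\frac{\lambda}{\sigma_1}\big(2C_1(1+\tau^2)\big)^{-\kappa/2}.
\]
Odd derivatives vanish at $0$ and are integrals of even ones. Hence, for all $j\geq0$ and $\tau\in\R$,
\[
\frac{|\partial_\tau^jW_M[F](\tau)|}{j!}\leq Ce^{2c_0\tau^2}(j+3)^3\rho(\tau)^{-j}.
\]

\emph{Step 4: passage to the limit.} Let $L<(\lambda/\sigma_1)(2C_1)^{-\kappa/2}$, a condition that does not involve $c_0$. By Taylor expansion around real points, $W_M[F]$ extends holomorphically to $\tube_\R(L,\kappa)$, with $\|W_M[F]\|_{2c_0}\leq C$ uniformly in $M$. Its Taylor coefficients $F_k(0)/(2k)!$ converge to those of \eqref{eq:W} as $M\to\infty$. By Vitali's theorem, $W_M[F]$ converges locally uniformly to an extension of \eqref{eq:W}, and the bound persists for every $c_0$.

Finally, let $M\to\infty$ in \eqref{eq:transmutation} with $t=\alpha^2$. On the right we use dominated convergence. On the left, $F(\alpha Jz)$ converges almost surely to $F(\alpha\xi)$ and is bounded in $L^2$ by (G1) and (G2). This proves \eqref{eq:reduction}. For $\kappa=0$ we may take $\lambda$ close to $r$ and $\sigma_1$ close to $\sigma$.
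\end{proof}

\subsection{Summation of posterior moments}
We denote the Borel transform of \eqref{eq:coeff} by $B_F$.

\begin{theorem}\label{th:posterior}
Let $\kappa$ be admissible. The sensitivity series of every $F\in\class_X(r,\kappa)$ is Borel summable to $\mean[F(\alpha\xi)]$ for all $\alpha>0$. In particular, if $\Theta,R\Theta\in\class_X(r,\kappa)$, then there holds
\[
\mean_{\post}[R]=\frac{\int_0^\infty e^{-s}B_{R\Theta}(\alpha^2s)\dd s}{\int_0^\infty e^{-s}B_\Theta(\alpha^2s)\dd s}\qquad\text{for all }\alpha>0.
\]
For sufficiently small $\alpha$, the normalized series is itself Borel summable to $\mean_{\post}[R]$.
\end{theorem}
\begin{proof}
Comparing Taylor coefficients with \eqref{eq:W} shows that
\[
B_F(s)=\frac1\pi\int_0^\pi W\big(\sqrt{2s}\cos\vartheta\big)\dd\vartheta.
\]
Since $W$ is even, the right-hand side is holomorphic near $[0,\infty)$. On this half-line, $B_F$ and $B_F'$ are $\mathcal O(e^{\varepsilon s})$ for every $\varepsilon>0$. If $s$ is a standard exponential variable and $\vartheta$ is independent and uniform, then $\sqrt{2s}\cos\vartheta$ is standard normal. So the first two assertions follow from \eqref{eq:reduction}.

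The Borel transform $B$ of the normalized series is the unique formal solution of
\[
\Theta(0)B(s)+\int_0^sB_\Theta'(s-u)B(u)\dd u=B_{R\Theta}(s).
\]
Picard iteration solves this Volterra equation holomorphically on a thin convex neighborhood of any interval $[0,S]$. For small $t$ we have $\int_0^\infty e^{-s/t}|B_\Theta'(s)|\dd s\leq\Theta(0)/2$. The equation then implies $\int_0^\infty e^{-s/t}|B(s)|\dd s<\infty$, and its Laplace transform is the last assertion.
\end{proof}

\subsection{Sharpness of the threshold}
For a prior of finite rank every $\kappa$ is admissible. In infinite dimensions the restriction on $\kappa$ is needed, even for bounded functions.

\begin{theorem}\label{th:sharp}
Let $0<2\beta<\kappa$. There are a Gaussian prior with truncation rate $\beta$ on $X=\ell^2$ and a bounded holomorphic function $F$ on $\tube_X(1,\kappa)$ whose sensitivity series is not Borel summable to $\mean[F(\sqrt t\xi)]$ on any interval $0<t<t_0$.
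\end{theorem}
\begin{proof}
Let $\xi=(\sqrt{\lambda_j}z_j)_{j\geq0}$ with $\lambda_0=1$ and $\lambda_j=j^{-2\beta-1}$, and write $U_F(t)=\mean[F(\sqrt t\xi)]$. In the Banach space of bounded scalar holomorphic functions on the tube, let $E_m$ be the set of $F$ for which $tU_F(t)$ extends from $(0,1/m)$ to a holomorphic function on $\Re(1/t)>m$ that is bounded by $m$. The sets $E_m$ are convex and symmetric, and they are closed by Montel's theorem.

Suppose that the assertion is false. Then, for every $F$ and small $t$, we have $tU_F(t)=\int_0^\infty e^{-s/t}B_F(s)\dd s$. Hence the sets $E_m$, $m\in\mathbb N$, cover the space. By Baire's theorem there are $m$ and $C$ with
\begin{equation}\label{eq:baire}
|tU_F(t)|\leq C\sup|F|\qquad\text{for all $F$ and }\Re(1/t)>m.
\end{equation}

For $N\geq4$ set $A=N^{\kappa/2-\beta}$, $\Lambda=(1+A^2)/\lambda_N\leq2N^{\kappa+1}$, and
\[
F(w)=\exp\Big(-\Lambda\big(w_0-\sqrt N\big)^2-(1-iA)\sum_{j=1}^N\frac{w_j^2}{\lambda_j}\Big).
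\]
Since $-\Re((1-iA)w_j^2)\leq(1+A^2)(\Im w_j)^2$, we have
\[
\log|F(w)|\leq\Lambda\big(\|\Im w\|^2-(\Re w_0-\sqrt N)^2\big).
\]
On the tube this is nonpositive if $\Re w_0\leq\sqrt N/2$. Otherwise $\|\Im w\|^2\leq4^\kappa N^{-\kappa}$. Thus $\sup|F|\leq e^{CN}$. On the other hand,
\[
U_F(t)=(1+2\Lambda t)^{-1/2}\exp\Big(-\frac{N}{2t+1/\Lambda}\Big)\big(1+2(1-iA)t\big)^{-N/2}.
\]
Take $1/t=m+1+2iA$. Then
\[
|1+2(1-iA)t|\leq\frac{m+3}{2A},\qquad\Re\frac1{2t+1/\Lambda}\leq\frac{m+1}2+\frac1{4\Lambda|t|^2}\leq C.
\]
Hence $|tU_F(t)|\geq A^{N/2}e^{-CN}$, which contradicts \eqref{eq:baire} as $N\to\infty$.
\end{proof}

\section{Approximation from finitely many derivatives}\label{sec:finite}

\subsection{Reweighted expansions}
By Theorem~\ref{th:reduction}, it suffices to continue a function of one variable from its Taylor polynomial. We use re-expansion in a conformal variable. This is a classical device; see \cite{CD} for its optimality at a single point and \cite{DD} for a recent use in a moment problem.

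Let $L$ be as in Theorem~\ref{th:reduction} and fix $\theta\in(0,1)$. For $n\geq2$ define $T_n,h_n>0$ by
\[
T_n(1+2T_n)^\kappa=\frac{2\theta L}{\pi}\log n,\qquad h_n=L(1+2T_n)^{-\kappa}.
\]
With the coefficients of $(\artanh v)^{2k}=\sum_{j\geq k}c_{jk}v^{2j}$, we set
\begin{gather*}
\omega_{n,k}=\frac{(4h_n/\pi)^{2k}}{(2k-1)!!}\sum_{j=k}^nc_{jk}\mean\Big[\tanh^{2j}\Big(\frac{\pi\alpha z_0}{4h_n}\Big)\mathbf 1_{\{\alpha|z_0|\leq T_n\}}\Big],\\
S_n[F]=\sum_{k=0}^n\omega_{n,k}\,a_k[F].
\end{gather*}
Thus $S_n[F]$ is the truncated sensitivity series with $\alpha^{2k}$ replaced by $\omega_{n,k}$. The weights require only one-dimensional integrals, and they depend on the model only through $L$ and $\kappa$.

\begin{theorem}\label{th:weights}
Let $\kappa$ be admissible, $F\in\class_X(r,\kappa)$, and $\alpha>0$. As $n\to\infty$ there holds
\[
\big|\mean[F(\alpha\xi)]-S_n[F]\big|\leq\exp\bigg(-\frac{1+o(1)}{2\alpha^2}\Big(\frac{2^{1-\kappa}\theta L}{\pi}\log n\Big)^{\frac2{1+\kappa}}\bigg).
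\]
The bound is uniform over all $F$ with $\sup|F|\leq1$.
\end{theorem}
\begin{proof}
Write $T=T_n$, $h=h_n$, and $s=\pi T/(4h)=\frac\theta2\log n$. The map $v\mapsto(4h/\pi)\artanh v$ sends the disc $|v|<\tanh2s$ into the rectangle $|\Re\tau|<2T$, $|\Im\tau|<h$, which lies in $\tube_\R(L,\kappa)$. On this disc, the function
\[
W\big((4h/\pi)\artanh v\big)=\sum_{j\geq0}g_jv^{2j},\qquad g_j=\sum_{k\leq j}c_{jk}\frac{(4h/\pi)^{2k}}{(2k-1)!!}a_k[F],
\]
is bounded by $\|W\|_\varepsilon e^{4\varepsilon T^2}$. Real points $|\tau|\leq T$ correspond to $|v|\leq\tanh s$, and
\[
q=\frac{\tanh s}{\tanh2s}=1-\frac1{2\cosh^2s}\leq1-\tfrac12n^{-\theta}.
\]
By Cauchy's estimate, the terms with $j>n$ contribute at most $\|W\|_\varepsilon e^{4\varepsilon T^2}q^{2n}/(1-q)$ at these points. Integrating the terms with $j\leq n$ against the law of $\alpha z_0$ over $[-T,T]$ gives $S_n[F]$. By \eqref{eq:reduction}, the error is thus at most
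\[
\|W\|_\varepsilon\Big(2n\,e^{4\varepsilon T^2-n^{1-\theta}}+\mean\big[e^{\varepsilon\alpha^2z_0^2}\mathbf 1_{\{\alpha|z_0|>T\}}\big]\Big).
\]
Now $T^{1+\kappa}\sim(2^{1-\kappa}\theta L/\pi)\log n$. So the first term is negligible, and the second is $\exp(-(\frac1{2\alpha^2}-\varepsilon+o(1))T^2)$ for small $\varepsilon$. As $\varepsilon$ is arbitrary, the bound follows. Uniformity follows from $\|W\|_\varepsilon\leq C\|F\|_{\varepsilon'}$.
\end{proof}

\begin{corollary}\label{cor:posterior}
Let $\kappa$ be admissible and $\Theta,R\Theta\in\class_X(r,\kappa)$. For every $\alpha>0$ there holds
\[
\mean_{\post}[R]=\lim_{n\to\infty}\frac{S_n[R\Theta]}{S_n[\Theta]},
\]
with the rate of Theorem~\ref{th:weights}. The convergence is superalgebraic for $\kappa<1$ and algebraic for $\kappa=1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:weights} to $R\Theta$ and $\Theta$, and use $\mean[\Theta(\alpha\xi)]>0$.
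\end{proof}

\subsection{Optimality}
The sum $S_n$ uses only one average of each even derivative. We compare it with arbitrary methods that have access to the full derivatives. Let
\[
e_n=\inf_{\mathcal M}\ \sup_F\big|\mean[F(\alpha\xi)]-\mathcal M\big(F(0),\Fre_0F,\ldots,\Fre_0^{2n+1}F\big)\big|.
\]
The supremum is over scalar holomorphic $F$ with $|F|\leq1$ on $\tube_X(r,\kappa)$. The infimum is over all maps $\mathcal M$, which may be nonlinear and may depend on the prior.

\begin{theorem}\label{th:minimax}
Let $\kappa$ be admissible. There are $c,C>0$, depending only on $r,\kappa,\sigma$, such that for every $\alpha>0$ and all large $n$
\[
\frac c{\alpha^2}(\log n)^{\frac2{1+\kappa}}\leq-\log e_n\leq\frac C{\alpha^2}(\log n)^{\frac2{1+\kappa}}.
\]
For $\kappa=0$ and every Gaussian prior there holds
\[
\lim_{n\to\infty}\frac{-\log e_n}{(\log n)^2}=\frac{2r^2}{\pi^2\sigma^2\alpha^2}.
\]
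\end{theorem}
\begin{proof}
The upper bounds for $e_n$ follow from Theorem~\ref{th:weights}, where for $\kappa=0$ we let $\theta L\uparrow r/\sigma$.

For the lower bounds, let $\psi$ map the star-shaped domain $\tube_\R(r,\kappa)$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real and increasing on $\R$. Koebe's theorem gives
\[
\frac{\psi'(\tau)}{1-\psi(\tau)^2}\geq\frac{(1+|\tau|)^\kappa}{4r},\qquad\tau\in\R.
\]
Define $\tau_n$ by $\artanh\psi(\tau_n)=\frac12\log n$. Then $\tau_n^{1+\kappa}\leq2r(1+\kappa)\log n$. For $\kappa=0$ we have $\psi(\tau)=\tanh(\pi\tau/(4r))$ and $\tau_n=(2r/\pi)\log n$.

Every $\ell\in X^*$ with $\|\ell\|\leq1$ maps $\tube_X(r,\kappa)$ into $\tube_\R(r,\kappa)$. The two functions $\pm(\psi\circ\ell)^{2n+2}$ are bounded by one, and their derivatives at $0$ vanish up to order $2n+1$. No method distinguishes them, so
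\[
e_n\geq\mean\big[\psi(\alpha\ell(\xi))^{2n+2}\big]\geq\Big(\frac{n-1}{n+1}\Big)^{2n+2}\Prob\big(\alpha\ell(\xi)\geq\tau_n\big).
\]
The first factor tends to $e^{-4}$. The assertions follow by taking the variance of $\ell(\xi)$ arbitrarily close to $\sigma^2$.
\end{proof}

\begin{remark}
These results concern the information contained in the derivatives, not computational cost. High order coefficients remain expensive, we make no claim on stability under errors in them, and the onset of the asymptotic rate depends on the data and the noise level.
\end{remark}

\section{Darcy flow with log-normal permeability}\label{sec:darcy}

\subsection{Setting}
Let $\domain\subset\R^d$ be a bounded Lipschitz domain. For $f\in H^{-1}(\domain)$ let $u_f(b)\in H_0^1(\domain)$ solve
\[
-\div\big(e^b\nabla u_f(b)\big)=f,
\]
and write $q_{fg}(b)=\langle g,u_f(b)\rangle$. By the Lax--Milgram lemma, $u_f$ is holomorphic on $\{b\in L^\infty(\domain;\C)\colon\|\Im b\|_\infty<\pi/2\}$, with
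\begin{equation}\label{eq:lax}
\|u_f(b)\|_{H_0^1}\leq\frac{e^{\|\Re b\|_\infty}}{\cos\|\Im b\|_\infty}\|f\|_{H^{-1}}.
\end{equation}
The prior is $b=b_0+\alpha\xi$. The prediction function $R$ may be $b\in L^2(\domain)$, a pressure $u_f(b)$, or any tensor product of these. We consider two kinds of measurements.
\begin{enumerate}[(M1)]
\item \emph{Reciprocal measurements.} $Q=(q_{f_if_j})_{(i,j)\in I}$ with real $f_i\in H^{-1}(\domain)$, where the finite set $I$ contains $(i,i)$ and $(j,j)$ whenever it contains $(i,j)$. This models pumping tests in which the same wells serve as sources and sensors.
\item \emph{Point measurements.} $Q=(u_1(b)(p_i))_{i=1}^K$ with load $f\equiv1$ and $p_i\in\domain$, as in \cite{DE}.
\end{enumerate}

\subsection{Relative perturbation bounds}
Lemma~\ref{lem:likelihood} requires a bound on the change of a measurement relative to the measurement itself. The energy estimate is not sufficient, since the pressure may be exponentially larger elsewhere in $\domain$. We therefore use Agmon's weighted energy method \cite{Agm}, with a weight built from the primal and the adjoint solution. The underlying Hardy inequality for a quotient of supersolutions is that of \cite{DFP}.

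\begin{lemma}\label{lem:relative}
Let $b,y\in L^\infty(\domain)$ be real and let $f,g\in L^\infty(\domain)$ be nonnegative. Let $\theta\in[0,1)$, $\Lambda=(1+\theta)/(1-\theta)$, and $\Lambda\|y\|_\infty\leq\frac12$. Then there holds
\[
|q_{fg}(b+iy)-q_{fg}(b)|\leq2\Lambda\|y\|_\infty\,q_{fg}(b)^\theta\big(q_{ff}(b)q_{gg}(b)\big)^{(1-\theta)/2}.
\]
For $\theta=0$ this holds for all real $f,g\in H^{-1}(\domain)$.
\end{lemma}
\begin{proof}
Write $a=e^b$ and $\|\cdot\|_a$ for the norm of $L^2(\domain,a\dd x)$. The functions $u=u_f(b)$ and $v=u_g(b)$ are bounded and nonnegative. For $\delta>0$ set
\[
U=u+\delta,\qquad V=v+\delta,\qquad\omega=(V/U)^\theta,\qquad A=\tfrac12\nabla\log\omega.
\]
For real $\psi\in C_c^\infty(\domain)$, testing the equation for $u$ with $\psi^2/U$ gives
\[
0\leq\int f\psi^2/U=\|\nabla\psi\|_a^2-\|\nabla\psi-\psi\nabla\log U\|_a^2.
\]
The same holds for $V$, so the triangle inequality yields
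\begin{equation}\label{eq:hardy}
\|A\psi\|_a\leq\theta\|\nabla\psi\|_a.
\end{equation}
By density, \eqref{eq:hardy} holds for all complex $\psi\in H_0^1(\domain)$, and multiplication by $\omega^{\pm1/2}$ preserves $H_0^1(\domain)$.

For $\phi\in H_0^1(\domain)$ put $\psi=\omega^{1/2}\phi$ and $\mathcal N(\phi)=\|\nabla\psi\|_a+\|A\psi\|_a$. Then
\[
\omega^{1/2}\nabla\phi=\nabla\psi-A\psi,\qquad\omega^{-1/2}\nabla(\omega\phi)=\nabla\psi+A\psi,
\]
and both have norm at most $\mathcal N(\phi)$. By \eqref{eq:hardy},
\begin{equation}\label{eq:agmon}
\Re\int a\nabla\phi\cdot\nabla(\omega\bar\phi)=\|\nabla\psi\|_a^2-\|A\psi\|_a^2\geq\Lambda^{-1}\mathcal N(\phi)^2.
\end{equation}
Taking $\phi=u$, and then exchanging the roles of $u$ and $v$, we find
\[
\|\omega^{1/2}\nabla u\|_a^2\leq\Lambda\int f\omega u,\qquad\|\omega^{-1/2}\nabla v\|_a^2\leq\Lambda\int g\omega^{-1}v.
\]

Let $\tilde u=u_f(b+iy)$ and $m=e^{iy}-1$, so that $|m|\leq\|y\|_\infty$. The difference $\phi=\tilde u-u$ satisfies
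\begin{equation}\label{eq:difference}
\int a\nabla\phi\cdot\nabla\chi=-\int am\nabla\tilde u\cdot\nabla\chi,\qquad\chi\in H_0^1(\domain).
\end{equation}
With $\chi=\omega\bar\phi$ and \eqref{eq:agmon} we get $\mathcal N(\phi)\leq\frac12\|\omega^{1/2}\nabla\tilde u\|_a$. Hence $\|\omega^{1/2}\nabla\tilde u\|_a\leq2\|\omega^{1/2}\nabla u\|_a$. Now $\chi=v$ in \eqref{eq:difference} gives
\[
|\langle g,\phi\rangle|\leq2\Lambda\|y\|_\infty\Big(\int fU^{1-\theta}V^\theta\int gV^{1-\theta}U^\theta\Big)^{1/2}.
\]
Let $\delta\to0$, and use H\"older's inequality and $\int fv=\int gu=q_{fg}(b)$. For $\theta=0$ we take $\omega=1$ and $A=0$, and neither sign nor boundedness of $f$ and $g$ is used.
\end{proof}

The loss in this estimate stays bounded if $1-\theta$ is of order $1/\|b\|_\infty$. This leads to $\kappa=1$.

\begin{lemma}\label{lem:point}
Let $p\in\domain$ and $\gamma\in(0,1)$. Let $b,y\in C^\gamma(\overline\domain)$ be real, $\varrho=2+\|b\|_{C^\gamma}$, and $\varrho\|y\|_{C^\gamma}\leq\frac14$. With $C$ independent of $b$ and $y$, there holds
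\[
|u_1(b+iy)(p)-u_1(b)(p)|\leq C\varrho\|y\|_{C^\gamma}\big(1+u_1(b)(p)\big).
\]
\end{lemma}
\begin{proof}
Write $u=u_1(b)$ and $\phi=u_1(b+iy)-u$. Let $l=l_0\varrho^{-1/\gamma}$, where $l_0\leq1$ and $4l_0<\dist(p,\partial\domain)$. Rescale the ball $B(p,4l)$ to the ball $B_4$ of radius four. There $u$ solves
\[
-\div(\hat a\nabla u)=\hat f,\qquad\hat a=e^{b-b(p)},\qquad\hat f=l^2e^{-b(p)}.
\]
By the choice of $l$, the ellipticity constants and the $C^\gamma$-norm of $\hat a$ on $B_4$ are bounded independently of $b$.

The maximum principle and the lower bound for the Green function on $B_4$ \cite{LSW} give $u(p)\geq c\hat f$. Harnack's inequality and the Schauder estimate \cite[Chapter~8]{GT} then yield
\begin{equation}\label{eq:harnack}
\sup_{B_3}u+\|\nabla u\|_{C^\gamma(B_2)}\leq Cu(p).
\end{equation}
Next, $-\div(\hat ae^{iy}\nabla\phi)=\div(\hat a(e^{iy}-1)\nabla u)$ is a strongly elliptic system for $(\Re\phi,\Im\phi)$ with uniformly H\"older continuous coefficients. The interior Caccioppoli and Schauder estimates \cite[Chapters~4 and~5]{GM} and \eqref{eq:harnack} give, in the original coordinates,
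\begin{equation}\label{eq:local}
|\phi(p)|\leq C\big(l^{-d/2}\|\phi\|_{L^2(B(p,2l))}+\|y\|_{C^\gamma}u(p)\big).
\end{equation}

We bound the first term by duality. Let $g\geq0$ be bounded and supported in $B(p,2l)$, with $\|g\|_{L^2}\leq l^{-d/2}$. Then $q_{1g}(b)\leq Cu(p)$ by \eqref{eq:harnack}. By \eqref{eq:lax},
\[
\big(q_{11}(b)q_{gg}(b)\big)^{1/(2\varrho)}\leq\big(Ce^{2\varrho}l^{-d}\big)^{1/(2\varrho)}\leq C.
\]
Lemma~\ref{lem:relative} with $\theta=1-1/\varrho$ and $\Lambda\leq2\varrho$ now yields $|\int g\phi|\leq C\varrho\|y\|_\infty(1+u(p))$. Every bounded complex $g$ is a combination of four nonnegative ones, and bounded functions are dense in $L^2$. So the first term in \eqref{eq:local} obeys the same bound.
\end{proof}

\subsection{Summability}

\begin{theorem}\label{th:darcy}
Let $\data$ and the positive definite matrix $\Sigma$ be arbitrary. The assumptions of Theorem~\ref{th:posterior} and Corollary~\ref{cor:posterior} hold in each of the following cases.
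\begin{enumerate}[(i)]
\item With $\kappa=0$: $b_0$ is continuous, $\xi$ is any Gaussian field in $C(\overline\domain)$, and the measurements are absent or of type (M1).
\item With $\kappa=1$: $b_0$ is H\"older continuous, $\xi$ is a Gaussian field with paths of class $C^\nu$ on a neighborhood of $\overline\domain$ for some $\nu>d/2$, and the measurements are of type (M2).
\end{enumerate}
Thus all posterior moments of the log-permeability and the pressure are recovered from the sensitivity series at $b_0$, for every $\alpha>0$.
\end{theorem}
\begin{proof}
By \eqref{eq:lax}, $R(b_0+\cdot)$ belongs to $\class_X(r,\kappa)$ for $r<\pi/2$ whenever the norm of $X$ dominates the maximum norm. It remains to bound $\Theta$ and to check admissibility.

(i) Take $X=C(\overline\domain)$. Lemma~\ref{lem:relative} with $\theta=0$ gives $|Q(b+iy)-Q(b)|\leq C\|y\|\,|Q(b)|$, because the diagonal terms are among the measurements. Lemma~\ref{lem:likelihood} applies for small $r$.

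(ii) Choose $\gamma>0$ smaller than $1$, $\nu-d/2$, and the H\"older exponent of $b_0$. Let $X$ be the closure of the smooth functions in $C^\gamma(\overline\domain)$, which is separable. By the interior Schauder estimate, $u_1(b)(p_i)$ is a limit of averages of $u_1(b)$ over small balls, locally uniformly in complex $b$. Hence it is holomorphic.

For $x+iy\in\tube_X(r,1)$ and $b=b_0+x$ we have $\varrho\|y\|\leq r(2+\|b_0\|)$. If $r$ is small, Lemmas~\ref{lem:point} and~\ref{lem:likelihood} show that $\Theta$ is bounded on the tube.

To find the truncation rate, orthonormalize the values of $\xi$ on nested dyadic grids in a fixed neighborhood of $\overline\domain$, from coarse to fine. This gives variables $z_j$, and \eqref{eq:series} holds with $\varphi_j=\mean[\xi z_j]$ by martingale convergence. Let $I_N\xi$ be a spline quasi-interpolant of sufficiently high order on the finest grid with at most $N$ points. It is a function of $z_1,\ldots,z_N$. By Jensen's inequality and Fernique's theorem,
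\[
\mean\big[\|\xi-\mean[\xi\mid z_1,\ldots,z_N]\|\big]\leq2\mean\big[\|\xi-I_N\xi\|\big]\leq CN^{-(\nu-\gamma)/d}.
\]
Since $(\nu-\gamma)/d>\frac12$, the exponent $\kappa=1$ is admissible.
\end{proof}

\begin{remark}
Case (ii) includes Mat\'ern fields with smoothness parameter larger than $d/2$. It also includes the Darcy model of \cite{DE}, which has five sensors in the unit square and a squared exponential covariance. Here we keep the Gaussian prior of that model, whereas the experiments in \cite{DE} draw uniform coefficients.

For the forward problem, every $r<\pi/2$ is allowed and $\sigma^2$ is the largest pointwise variance of $\xi$. Theorem~\ref{th:weights} then gives the error $\mathcal O(\exp(-c\log^2n))$ for any prescribed $c<1/(2\alpha^2\sigma^2)$.
\end{remark}

\subsection{Divergence of the unweighted expansion}
We finally show that ordinary truncation fails. The passage from one prior to almost every member of a family uses the polynomial dependence of the coefficients on a parameter, as in \cite{PM}.

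\begin{theorem}\label{th:divergence}
In either case of Theorem~\ref{th:darcy}, assume $Q(b_0)\neq0$ and fix any $\data$ and $\Sigma$. Replace $\xi$ by $\xi+\sqrt\lambda z_0$, where the second term is constant in space and independent of $\xi$. For almost every $\lambda>0$, both the sensitivity series of $\Theta$ and the normalized series for the posterior mean of $b$ have radius of convergence zero.
\end{theorem}
\begin{proof}
It suffices to take for $R$ the spatial average of $b-b_0$.

\emph{Step 1: reduction to a constant field.} The $k$-th coefficient of either series is a polynomial in $\lambda$ of degree at most $k$. Its coefficient of $\lambda^k$ is the $k$-th coefficient of the same series for the constant field $z_0$ alone.

Suppose that the radius is positive for a set of $\lambda$ of positive measure. Then there is $C$ such that these polynomials are bounded by $C^{k+1}$ on a common set $E$ of positive measure. P\'olya's inequality \cite{AZ} states that the leading coefficient of a polynomial $P$ of degree $k$ has modulus at most $(4/|E|)^k\sup_E|P|$. So the series for the constant field has positive radius as well. We show that this is false.

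\emph{Step 2: the series of $\Theta$.} For constants $\tau$ we have $Q(b_0+\tau)=e^{-\tau}q$ with $q=Q(b_0)$. Hence $F(\tau)=\Theta(b_0+\tau)$ is entire. Let $G_0$ and $G_1$ be the even parts of $F$ and $F'$. They are the series \eqref{eq:W} for $F$ and $F'$.

Let $\tau(s)$, $s\geq0$, run with unit speed from $0$ to $i\pi/2$ and then horizontally to the left. On the horizontal part $e^{-\tau}=-ie^{s-\pi/2}$. There $|F(\tau)|$ is a constant multiple of
\[
\mu(s)=\exp\big(\tfrac12\|q\|_\Sigma^2e^{2s-\pi}\big),
\]
and $|F'(\tau)/F(\tau)|\to\infty$, while $F(-\tau)$ and $F'(-\tau)$ stay bounded. As $s\to\infty$ we obtain
\begin{equation}\label{eq:growth}
|G_0(\tau(s))|\asymp\mu(s),\qquad|G_1(\tau(s))|/\mu(s)\to\infty.
\end{equation}
A bound $|a_k[F]|\leq C^{k+1}$ would imply $|G_0(\tau)|\leq Ce^{C|\tau|^2}$, which contradicts \eqref{eq:growth}.

\emph{Step 3: the normalized series.} Suppose that $|m_{j+1}|\leq C_2^{j+1}$ for all $j$. Since $m_0=0$ and $a_{k+1}[\tau F]=a_k[F']$, we have
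\[
\sum_ka_k[F']t^k=\Big(\sum_jm_{j+1}t^j\Big)\Big(\sum_ka_k[F]t^k\Big).
\]
In terms of \eqref{eq:W}, multiplication by $t$ is the operator $\mathcal IG(\tau)=\tau\int_0^\tau G$. Thus $G_1=\sum_jm_{j+1}\mathcal I^jG_0$. This series converges locally uniformly, because $|\mathcal I^jG_0(\tau)|\leq|\tau|^{2j}\sup_{[0,\tau]}|G_0|/(2j-1)!!$.

Put $C_3=4C_2$. Since $s\int_0^s\mu=o(\mu(s))$, there is $A>0$ with $s\int_0^s\mu\leq(\mu(s)+A)/C_3$ for all $s\geq0$. Also $s\int_0^se^{C_3u^2}\dd u\leq e^{C_3s^2}/C_3$. Therefore $\mu_1(s)=\mu(s)+Ae^{C_3s^2}$ satisfies
\[
s\int_0^s\mu_1\leq\frac{\mu_1(s)}{2C_2},\qquad\mu_1\leq C\mu.
\]
As $|\tau(s)|\leq s$, integration along the path gives $|\mathcal I^jG_0(\tau(s))|\leq C(2C_2)^{-j}\mu_1(s)$ by induction. Summing over $j$, we find $|G_1(\tau(s))|\leq C\mu(s)$, which contradicts \eqref{eq:growth}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
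For log-normal Darcy flow, the expansions of local sensitivity analysis can diverge for every amplitude, and yet they determine the posterior moments exactly. This follows from a reduction to one variable, which holds for all Gaussian priors on tubes of fixed width and up to the threshold $\kappa=2\beta$ on shrinking tubes. Reweighting the terms gives a convergent method whose rate is optimal on these classes, up to the constant in the exponent. The borderline case $\kappa=2\beta$ remains open, as does Darcy flow with point measurements and fields of smoothness at most $d/2$.

\end{document}
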